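# The feedback vertex set problem on random graphs: exact solution up to mean degree 2e/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback vertex set (FVS) is a set of vertices whose deletion leaves a forest. For Erdős–Rényi graphs of mean degree $c>1$, the minimum density $\theta(c)$ of such a set is also the optimal network dismantling threshold. We prove that for $1<c\le 2e/3$,
$$\theta(c)=1-\frac{4+2y+y^2}{4c},\qquad\text{where } y>0 \text{ solves } e^y=c\,(1+y/2),$$
and that $\theta(c)$ is strictly larger than this expression for every $c>2e/3$. The problem therefore has a phase transition at $2e/3\approx1.812$. Up to this point a polynomial-time algorithm finds nearly optimal sets with high probability. The solution extends to other degree distributions that satisfy an explicit fixed-point condition. The proofs use a version of Zhou's spin glass model in which an edge constraint may be violated at half the price of a deleted vertex. For this model, with a small density of external fields, we show that a zero-temperature form of the Bethe–Peierls approximation holds exactly when $c\le 2e/3$.

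## 1 Introduction

Finding a smallest set of vertices that meets every cycle of a graph is one of Karp's NP-complete problems [1]. On sparse random graphs it has a second meaning. Janson and Thomason [2] showed that, up to $o(N)$, the same number of deletions is needed to break an Erdős–Rényi (ER) graph on $N$ vertices into components of size at most $k$, whenever $k\to\infty$ and $k=o(N)$. The minimum FVS density is thus the cost of an optimal attack on the network, or of an optimal vaccination.

Zhou [3] made the problem accessible to statistical physics. He replaced the global cycle constraints by local constraints on parent pointers, and evaluated the replica-symmetric (RS) theory of the resulting model numerically. He left open where this theory is valid. Later work studied its stability and replica symmetry breaking [4, 5], and produced numerical estimates for ER graphs [6]. These predictions are not rigorous.

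Exact results concern regular graphs on which a simple edge-counting bound is attained, such as random cubic graphs [7]; see [8] for degree four. For ER graphs there are bounds and large-degree asymptotics [2, 6, 9, 10], but to our knowledge the density has not been determined for any $c>1$. The contrast with vertex cover is instructive. There, leaf removal solves the problem up to mean degree $e$ [11], which is also where the RS solution with integer fields stops being valid [12]. For the FVS problem, removing leaves and suppressing vertices of degree two leaves a kernel of linear size as soon as $c>1$.

In this paper we show that the FVS problem nevertheless has an exactly solvable phase, and we find where it ends. The first step is to soften Zhou's constraints. On a graph with few short cycles, a violated edge can be sold at half the price of a vertex without changing the leading order of the optimum. The softened model has cavity fields in $\{0,1\}$, with a simple recursion: a vertex sends $1$ exactly when it receives one or two $1$'s. After a small perturbation, this recursion forgets its boundary conditions for $c\le 2e/3$. For larger $c$, half-integer fields give a strictly better lower bound.

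Several tools are borrowed. Deleting vertices that lower the cycle rank by two is the basis of the theory of subcubic graphs [13, 14]. Worst-case bounds on cavity recursions were used for independent sets in [15]. The interpolation arguments follow [16, 17, 18], and the cavity comparison follows [19]. Fractional fields as a sign of instability appear for vertex cover in [12].

Section 2 states the main results and Section 3 introduces the model. Section 4 proves the RS lower bound and its strict improvement above $2e/3$. Section 5 gives the algorithm and the matching upper bound. Section 6 treats the Bethe–Peierls approximation, and Section 7 concludes.

## 2 The minimum feedback vertex set density

Let $W_0(G)$ be the minimum size of a FVS of $G$, and let $\partial i$ be the set of neighbors of a vertex $i$. We write $G(N,c/N)$ for the ER graph, and $\mathrm{Po}$ and $\mathrm{Bin}$ for Poisson and binomial variables. "With high probability" (w.h.p.) refers to $N\to\infty$.

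The function $e^y/(1+y/2)$ has positive derivative on $[0,\infty)$ and grows from $1$ to $\infty$. For $c>1$ the equation
$$e^y=c\,(1+y/2) \tag{1}$$
therefore has a unique positive solution $y=y(c)$, which is increasing and analytic in $c$. The value $y=1$ corresponds to $c_*=2e/3$. Define
$$\theta_0(c)=\mathbb P\big(\mathrm{Po}(y)\ge4\big)+\tfrac14\,\mathbb P\big(\mathrm{Po}(y)=3\big)=1-\frac{4+2y+y^2}{4c}. \tag{2}$$
The two forms agree by (1), because $1+y+y^2/2+y^3/8=(1+y/2)(1+y/2+y^2/4)$.

**Theorem 1.** *For every $c>1$, $W_0(G(N,c/N))/N$ converges in probability to a constant $\theta(c)$.*

*(a) If $c\le c_*$, then $\theta(c)=\theta_0(c)$. For each $\varepsilon>0$, a randomized polynomial-time algorithm returns w.h.p. a FVS of size at most $(\theta_0(c)+\varepsilon)N$.*

*(b) If $c>c_*$, then $\theta(c)>\theta_0(c)$. Moreover, there is $C_0>0$ such that $\theta(c)-\theta_0(c)\ge C_0(c-c_*)^3$ for $c_*<c\le c_*+1$. In particular, $\theta$ is not three times differentiable at $c_*$.*

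Part (a) is a case of a result for general degree distributions. Let $D$ be a degree distribution with mean $\bar d\in(0,\infty)$, and let $\mathbb P(\hat D=k)=(k+1)\mathbb P(D=k+1)/\bar d$. Consider the Galton–Watson tree in which the root has $D$ children and every other vertex has $\hat D$ children.

We say that a sequence of possibly random graphs $G_N$ is *locally of type $D$* if its mean degree converges in probability to $\bar d$ and, for every $r$, the empirical law of its radius-$r$ neighborhoods converges in probability to that of this tree. The usual configuration models are examples. So is $G(N,c/N)$, for which $D$ and $\hat D$ are both $\mathrm{Po}(c)$.

For $\eta>0$ set $\ell_0=0$, $u_0=1$, and
$$\begin{aligned}
\ell_{r+1}&=\mathbb P\Big(S+\sum_{j\le\hat D}L_j\ge1,\ \ S+\sum_{j\le\hat D}U_j\le2\Big),\\
u_{r+1}&=\mathbb P\Big(S+\sum_{j\le\hat D}U_j\ge1,\ \ S+\sum_{j\le\hat D}L_j\le2\Big).
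\end{aligned}\tag{3}$$
Here $S\sim\mathrm{Po}(\eta)$, each $(L_j,U_j)$ is a pair of bits with $L_j\le U_j$ and means $(\ell_r,u_r)$, and $S$, $\hat D$ and the pairs are independent. We will see that $\ell_r$ increases to a limit $\ell(\eta)$ and $u_r$ decreases to a limit $u(\eta)\ge\ell(\eta)$.

**Theorem 2.** *Let $G_N$ be locally of type $D$, and suppose that $\ell(\eta)$ and $u(\eta)$ tend to a common limit $p$ as $\eta\downarrow0$. Let $K\sim\mathrm{Bin}(D,p)$. Then, in probability,*
$$\frac{W_0(G_N)}{N}\longrightarrow\mathbb P(K\ge4)+\tfrac14\,\mathbb P(K=3).$$
*For each $\varepsilon>0$, a randomized polynomial-time algorithm returns w.h.p. a FVS whose density exceeds this limit by at most $\varepsilon$.*

## 3 Spin glass model with soft constraints

An *instance* is a finite multigraph together with some *fields*. A field is a dangling edge attached to one vertex, and has a strength $h\in[0,1]$. A *unit field* has strength $1$.

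As in [3], each vertex is *empty*, is a *root*, or *points* to one incident edge or field. An edge or field is *covered* if one of its endpoints is empty or points to it. The energy of a configuration is
$$2\,\#\{\text{empty vertices}\}+\#\{\text{uncovered edges}\}+\sum_{\text{uncovered fields}}h .$$
Let $\mathcal E(G)$ be the minimum energy of the instance $G$. Zhou's model requires every edge to be covered. Here an uncovered edge is allowed, and costs half as much as an empty vertex.

Let $\kappa(G)$ be the maximum number of vertex-disjoint cycles in $G$.

**Lemma 3.** *For a graph $G$ without fields,*
$$\tfrac12\mathcal E(G)\le W_0(G)\le\tfrac12\mathcal E(G)+\kappa(G).$$
*From any configuration of energy $E$, a FVS of size at most $E/2+\kappa(G)$ can be computed in polynomial time.*

*Proof.* Given a FVS, make its vertices empty, choose a root in each remaining tree, and let the other vertices point toward their root. All edges are then covered, which proves the first inequality.

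Conversely, take a configuration with empty set $\Gamma$ and $k$ uncovered edges, and put $F=G-\Gamma$. Let $\beta$ denote the cycle rank, that is, the dimension of the cycle space over $\mathbb F_2$. Every covered edge of $F$ is pointed to by one of its endpoints. After the $k$ uncovered edges are removed from $F$, each component thus has no more edges than vertices, and so has at most one cycle. Hence $\beta(F)\le k+\kappa(G)$.

Suppose that two distinct cycles of a graph meet. At some common vertex $i$ they use different sets of edges, since otherwise following one cycle would trace out the other. Their restrictions to the edges at $i$ are distinct and nonzero, hence linearly independent over $\mathbb F_2$. The cycle space of the graph with $i$ deleted is the kernel of this restriction map. Deleting $i$ therefore lowers $\beta$ by at least two.

Now delete vertices of $F$ that lower $\beta$ by at least two for as long as possible. The remaining cycles are pairwise disjoint. Their number $j$ equals the remaining cycle rank and is at most $\kappa(G)$. Delete one vertex from each. The total number of deletions in $F$ is at most
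$$\tfrac12(\beta(F)-j)+j\le \tfrac12k+\kappa(G).$$
Adding $\Gamma$ gives the required FVS. ∎

If $G_N$ is locally of type $D$, then $\kappa(G_N)/N\to0$ in probability. Indeed, for fixed $t$ only $o(N)$ vertices lie on cycles of length at most $t$, and at most $N/t$ longer cycles can be disjoint. It therefore suffices to study $\mathcal E$.

Call a vertex *free* if it is empty or a root. The *cavity field* of $i$ is
$$H_i(G)=\min\{\text{energy of a configuration in which } i \text{ is free}\}-\mathcal E(G).$$
Turning a pointing vertex into a root costs at most $1$, so $H_i\in[0,1]$. If all strengths are $0$ or $1$, then $H_i\in\{0,1\}$.

A vertex that covers a newly added edge or field behaves in the old instance as a free vertex. Considering whether, and by which endpoint, the new object is covered gives
$$\mathcal E(G+\text{field } h\text{ at }i)=\mathcal E(G)+\min(h,H_i), \tag{4}$$
$$\mathcal E(G+\text{edge }(i,j))=\mathcal E(G)+\min(H_i,H_j). \tag{5}$$
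Equation (5) also holds for loops.

A single vertex carrying fields $\mathbf h=(h_1,\dots,h_k)$ is either empty or points to its strongest field at the optimum. With $\max\emptyset=0$, its minimum energy and cavity field are
$$f(\mathbf h)=\min\Big(2,\sum_a h_a-\max_a h_a\Big),\qquad H(\mathbf h)=\min\Big(2,\sum_a h_a\Big)-f(\mathbf h). \tag{6}$$
For $k$ unit fields we denote these by $f(k)$ and $\chi(k)$. Thus
$$f(0)=f(1)=0,\quad f(2)=1,\quad f(k)=2\ \ (k\ge3),\qquad \chi(k)=f(k+1)-f(k)=\mathbf 1_{\{1,2\}}(k).$$

Suppose that a subinstance $T$ containing $j$ is joined to the rest only by the edge $(i,j)$. If $i$ covers this edge, the optimal cost of $T$ and the edge is $\mathcal E(T)$. Otherwise it is $\mathcal E(T)+H_j(T)$. Up to the constant $\mathcal E(T)$, the branch therefore acts on $i$ as a field of strength $H_j(T)$. On a rooted tree with strengths in $\{0,1\}$, the cavity fields $H_i$ of the subtrees consequently obey
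$$H_i=\chi\Big(\#\{\text{unit fields at } i\}+\sum_{j\text{ child of }i}H_j\Big). \tag{7}$$

The map $H(\mathbf h)$ is also the formal $x\to\infty$ limit of the belief propagation equations of [3], under the substitution $q^0_{i\to j}+q^i_{i\to j}=e^{-xh_{i\to j}/2}$. We do not use this fact.

## 4 Replica-symmetric mean field theory

Let $\lambda$ be a finite measure on $(0,1]$, put $T_\lambda(s)=\lambda((s,1])$, and let $\mathbf h_\lambda$ be a Poisson process of intensity $\lambda$. The zero-temperature RS functional is
$$\mathcal B(\lambda)=\mathbb E f(\mathbf h_\lambda)-\frac1{2c}\int_0^1T_\lambda(s)^2\,ds .$$

**Proposition 4.** *For every $c>1$ the limit $\theta(c)$ exists, and $\mathcal E(G(N,c/N))/N\to2\theta(c)$ in probability and in mean. For every $\lambda$ we have $2\theta(c)\ge\mathcal B(\lambda)$.*

*Proof.* Let $P_N$ be the multigraph in which each ordered pair of vertices, loops included, receives $\mathrm{Po}(c/2N)$ edges. It can be coupled with $G(N,c/N)$ so that they differ in $O(1)$ edges on average. By (5), one edge changes $\mathcal E$ by at most $1$. The two mean energies thus differ by $O(1)$. The Efron–Stein inequality gives $\operatorname{Var}\mathcal E(G(N,c/N))=O(N)$.

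Split the vertices into blocks of sizes $N_1$ and $N_2$. Interpolate the edge intensities linearly, from those of the disjoint union of $P_{N_1}$ and $P_{N_2}$ to those of $P_N$. Let $\rho,\rho_1,\rho_2$ be the fractions of vertices with $H_i=1$ in the whole graph and in the two blocks. By (5) and convexity, the derivative of the mean energy is
$$\frac c2\,\mathbb E\big[N\rho^2-N_1\rho_1^2-N_2\rho_2^2\big]\le0 .$$
So $\mathbb E\mathcal E(P_N)$ is subadditive, and $\mathbb E\mathcal E(P_N)/N$ converges. Concentration and Lemma 3 give the first assertion.

For the bound, use edge intensities $tc/2N$ and give each vertex an independent Poisson process of fields with intensity $(1-t)\lambda$. The mean energy per vertex is $\mathbb Ef(\mathbf h_\lambda)$ at $t=0$ and $\mathbb E\mathcal E(P_N)/N$ at $t=1$. Let $\rho(s)$ be the fraction of vertices with $H_i>s$. Use (4), (5) and the identity $\min(h,h')=\int_0^1\mathbf 1_{h>s}\mathbf 1_{h'>s}\,ds$. The derivative in $t$ is then
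$$\mathbb E\int_0^1\Big[\frac c2\rho(s)^2-\rho(s)T_\lambda(s)\Big]ds\ \ge\ -\frac1{2c}\int_0^1T_\lambda(s)^2\,ds .$$
Integrating over $t\in[0,1]$ completes the proof. ∎

We first evaluate $\mathcal B$ on integer fields. Writing $\delta_h$ for the unit mass at $h$, we have $\mathcal B(t\delta_1)=\mathbb Ef(\mathrm{Po}(t))-t^2/2c$. Its derivative is
$$\mathbb E\chi(\mathrm{Po}(t))-\frac tc=t\Big[e^{-t}\Big(1+\frac t2\Big)-\frac1c\Big],$$
so its maximum over $t\ge0$ is at $t=y$. Put $\pi_k=\mathbb P(\mathrm{Po}(y)=k)$. Then $y^2/c=y(\pi_1+\pi_2)=2\pi_2+3\pi_3$, and hence
$$\max_{t\ge0}\mathcal B(t\delta_1)=\mathcal B(y\delta_1)=\pi_2+2\sum_{k\ge3}\pi_k-\pi_2-\tfrac32\pi_3=2\theta_0(c). \tag{8}$$
In particular, $\theta(c)\ge\theta_0(c)$ for all $c>1$.

*Proof of Theorem 1(b).* Here $y>1$. For $0\le z\le1$ take
$$\lambda_z=(y-z/2)\,\delta_1+z\,\delta_{1/2}.$$
Its tail $T_{\lambda_z}$ equals $y+z/2$ on $(0,\frac12)$ and $y-z/2$ on $(\frac12,1)$. Therefore $\int_0^1 T_{\lambda_z}^2=y^2+z^2/4$.

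Round each field of strength $\frac12$ to $0$ or $1$ by an independent fair coin. The result is $\mathrm{Po}(y)$ unit fields. Given $k$ unit fields and $j$ half fields, let $\Delta(k,j)$ be the value of $f$ before rounding minus its mean after rounding. Directly from (6),
$$\Delta(k,0)=\Delta(k,1)=0,\qquad\Delta(k,2)=\tfrac14\mathbf 1_{\{0,2\}}(k),\qquad|\Delta(k,j)|\le2 .$$
Since $j\sim\mathrm{Po}(z)$ and $k\sim\mathrm{Po}(y-z/2)$, there is an absolute constant $C\ge1$ such that
$$\mathcal B(\lambda_z)-\mathcal B(\lambda_0)\ge\frac{z^2}8\Big(\pi_0+\pi_2-\frac1c\Big)-Cz^3=\sigma z^2-Cz^3,\qquad\sigma=\frac{e^{-y}y(y-1)}{16}.$$
The last equality uses (1). We have $0<\sigma<1$, so we may take $z=\sigma/2C$. Proposition 4 and (8) then give
$$\theta(c)-\theta_0(c)\ge\frac{\sigma^3}{16C^2}>0 .$$
On $(c_*,c_*+1]$, $\sigma$ is at least a positive constant times $c-c_*$. This is the cubic bound.

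By part (a), proved in the next section, $\theta-\theta_0$ vanishes on $(1,c_*]$. If $\theta$ were three times differentiable at $c_*$, Taylor's theorem would give $\theta-\theta_0=o((c-c_*)^3)$, contradicting the cubic bound. ∎

## 5 Message passing with two-sided bounds

### 5.1 Single graph instances

Let $G$ be a simple graph. Form $G^\eta$ by attaching $s_i$ unit fields, called *seeds*, to each vertex $i$, where the $s_i$ are independent $\mathrm{Po}(\eta)$ variables. By (4),
$$\mathcal E(G)\le\mathcal E(G^\eta)\le\mathcal E(G)+\sum_is_i . \tag{9}$$
The seeds serve to rule out the all-zero solution of (7).

On each directed edge start from $L^0_{i\to j}=0$ and $U^0_{i\to j}=1$. Let $L^{r+1}_{i\to j}$ and $U^{r+1}_{i\to j}$ be the minimum and maximum of $\chi(k)$ over the integers $k$ with
$$s_i+\sum_{l\in\partial i\setminus j}L^r_{l\to i}\ \le\ k\ \le\ s_i+\sum_{l\in\partial i\setminus j}U^r_{l\to i}. \tag{10}$$
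By induction, the intervals $[L^r_{i\to j},U^r_{i\to j}]$ are nonempty and shrink with $r$. On the Galton–Watson tree, the means of $L^r$ and $U^r$ on an edge from a child to its parent satisfy (3). This proves the monotonicity claimed in Section 2.

Fix $r\ge1$. For an edge $e=(i,j)$, let $V_e$ be the set of vertices at distance less than $r$ from $\{i,j\}$ in $G$. Call $e$ *settled* if $V_e$ induces a tree and $L^r=U^r$ in both directions of $e$. Denote the two common values by $m_{i\to j}$ and $m_{j\to i}$.

To *cut* a settled edge, delete it, attach a field of strength $m_{j\to i}$ to $i$, and attach a field of strength $m_{i\to j}$ to $j$. All messages, and the notion of a settled edge, always refer to the original instance $G^\eta$.

**Lemma 5.** *Suppose that some settled edges of $G^\eta$ have been cut, and let $e=(i,j)$ be another settled edge. Fix arbitrary states for the vertices outside $V_e$, and minimize the energy over the states in $V_e$. Cutting $e$ raises this minimum by exactly $m_{i\to j}m_{j\to i}$.*

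*Proof.* With the outside states fixed, an uncut edge leaving $V_e$ acts on its inner endpoint as a field. Its strength is $0$ if the outer endpoint covers it, and $1$ otherwise. The inner problem is thus an instance on a forest with strengths in $\{0,1\}$.

Let $l\in V_e$ be at distance $d$ from $\{i,j\}$, and let $l'$ be its parent in the tree induced by $V_e$, with $i'=j$ and $j'=i$. We claim that the cavity field of $l$ in the current subtree below it lies in
$$\big[L^{r-d}_{l\to l'},\,U^{r-d}_{l\to l'}\big].$$

We use downward induction on $d$. Apart from its seeds, $l$ receives one input for each $v\in\partial l\setminus l'$, and it is enough to show that this input lies in $[L^{r-d-1}_{v\to l},U^{r-d-1}_{v\to l}]$. There are three cases.

- If $(v,l)$ has been cut, the input is $m_{v\to l}$. It lies in the interval because the intervals are nested.
- If $(v,l)$ is uncut and $v\notin V_e$, then $d=r-1$ and the interval is $[0,1]$.
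- If $(v,l)$ is uncut and $v\in V_e$, then $v$ is a child of $l$ and the induction hypothesis applies.

Equations (7) and (10) now prove the claim.

The subtrees on the two sides of $e$ therefore have cavity fields $m_{i\to j}$ and $m_{j\to i}$. By (5), joining them by $e$ costs $m_{i\to j}m_{j\to i}$. By (4), attaching the two fields instead costs $2m_{i\to j}m_{j\to i}$. All other contributions are the same in both cases. ∎

Let $b$ be the number of unsettled edges, and define the Bethe energy
$$E_{\rm B}=\sum_if\Big(s_i+\sum_{j:\,(i,j)\text{ settled}}m_{j\to i}\Big)-\sum_{(i,j)\text{ settled}}m_{i\to j}m_{j\to i}. \tag{11}$$

**Proposition 6.** *We have $E_{\rm B}\le\mathcal E(G^\eta)\le E_{\rm B}+b$. For fixed $r$, a configuration of $G$ with energy at most $E_{\rm B}+b$ can be computed in polynomial time.*

*Proof.* Cut all settled edges one at a time. Minimizing over the outside states in Lemma 5 shows that $\mathcal E$ rises in total by the second sum in (11). If the unsettled edges are now deleted, only isolated vertices with fields remain, and their minimum energy is the first sum. These deletions lower $\mathcal E$ by an amount between $0$ and $b$. This proves both inequalities.

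For the algorithm, give each isolated vertex an optimal state and restore the unsettled edges, at a cost of at most $b$. Then undo the cuts in reverse order. When an edge $e=(i,j)$ is restored, keep the states outside $V_e$ and optimize the states in $V_e$ by dynamic programming on the forest. By Lemma 5, the energy falls by at least $m_{i\to j}m_{j\to i}$. Finally delete the seeds, turning any vertex that pointed to one into a root. This does not raise the energy. ∎

### 5.2 Locally tree-like ensembles

*Proof of Theorem 2.* Fix $\eta$ and $r$. Local convergence persists when the independent seeds are added. Convergence of the mean degree gives uniform integrability of the degrees, so averages of bounded local functions over edges also converge. In particular, w.h.p.,
$$b/N\le\bar d\,(u_r-\ell_r)+o(1).$$

In (11), extend both edge sums to all edges, using $L^r$ in place of $m$. This changes the value by at most $3b$. Divided by $N$, the new expression converges in probability to
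$$\mathbb Ef\big(S+\mathrm{Bin}(D,\ell_r)\big)-\tfrac12\bar d\,\ell_r^2 .$$
By (9) and Proposition 6, this number approximates both $\mathcal E(G_N)/N$ and the energy per vertex of the computed configuration. The error is w.h.p. $O(\eta+u_r-\ell_r)+o(1)$. Letting $r\to\infty$ and then $\eta\to0$, we obtain
$$\mathcal E(G_N)/N\longrightarrow\mathbb Ef(K)-\tfrac12\bar d\,p^2 .$$

The same limits in (3) give $p=\mathbb E\chi(\mathrm{Bin}(\hat D,p))$. By size-biasing,
$$\bar d\,p^2=\mathbb E[K\chi(K-1)]=2\,\mathbb P(K=2)+3\,\mathbb P(K=3).$$
The limiting energy is therefore $2\mathbb P(K\ge4)+\frac12\mathbb P(K=3)$. Lemma 3 gives the limit of $W_0(G_N)/N$. With $\eta$ small and $r$ large, it also converts the computed configuration into the required FVS. ∎

### 5.3 Erdős–Rényi graphs

**Lemma 7.** *Let $D\sim\mathrm{Po}(c)$ with $1<c\le c_*$. Then $\ell(\eta)=u(\eta)$ for every $\eta>0$, and this value tends to $y/c$ as $\eta\downarrow0$.*

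*Proof.* Put $a=\eta+c\,\ell(\eta)>0$ and $z=c\,(u(\eta)-\ell(\eta))\ge0$. At the fixed point of (3), the variables $S+\sum L_j$ and $\sum(U_j-L_j)$ are independent, with laws $\mathrm{Po}(a)$ and $\mathrm{Po}(z)$. With $q(a)=1+a+a^2/2$, the fixed-point equations become
$$1-\frac\eta a=c\,e^{-a-z}\Big(1+z+\frac a2\Big), \tag{12}$$
$$z=c\,e^{-a-z}\big[(e^z-1)\,q(a)-az\big]. \tag{13}$$

Suppose that $z>0$. We show that this forces $c>c_*$. Set $g=(e^z-1)/z\ge1$. Dividing (13) by $z$ and comparing with (12) gives
$$c=\Psi(a):=\frac{e^{a+z}}{g\,q(a)-a},\qquad\Phi(a):=g\,q(a)-1-z-\frac{3a}2>0 .$$
For this fixed $z$, the function $\Phi$ is convex. The function $\Psi$ is positive and increasing on $[0,\infty)$, because
$$\frac d{da}\Big[e^{-a}\big(g\,q(a)-a\big)\Big]=-e^{-a}\Big(1-a+\frac{ga^2}2\Big)<0 .$$

*Case 1: $z\ge1.34$.* Since $z/(1-e^{-z})$ is increasing,
$$c\ge\Psi(0)=\frac z{1-e^{-z}}\ge\frac{1.34}{1-e^{-1.34}}>1.815>c_* .$$

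*Case 2: $0<z<1.34$.* Bounding the tail of the series for $g$ by a geometric series gives
$$g\le1+\frac z2+\frac{z^2}6+\frac{z^3}{24(1-z/5)}\le1+\frac z2+\frac{z^2}6+\frac{z^3}{16}.$$
In particular, $\Phi(0)=g-1-z<0$. Let $\alpha=1-z/2-z^2/10$, which is positive. Then
$$q(\alpha)=\frac52-z-\frac{3z^2}{40}+\frac{z^3}{20}+\frac{z^4}{200},$$
and multiplying out gives
$$\Phi(\alpha)\le-z^2\Big(\frac1{120}-\frac z{480}\Big)-z^4\Big(\frac9{200}-\frac{59z}{9600}-\frac{19z^2}{4800}-\frac{z^3}{3200}\Big).$$
Both brackets decrease in $z$ and are positive at $z=1.34$. So $\Phi(\alpha)<0$, and by convexity $\Phi<0$ on $[0,\alpha]$. Hence $a>\alpha$.

The inequality $\Phi(\alpha)<0$ says that $g\,q(\alpha)-\alpha<1+z+\alpha/2$. With $w=z/2-z^2/10$, it follows that
$$c>\Psi(\alpha)>\frac{e^{\alpha+z}}{1+z+\alpha/2}=c_*\,\frac{e^w}{1+z/2-z^2/30}.$$
Now $w\ge0.366\,z$, so $w^2/2\ge z^2/15$. Therefore
$$e^w\ge1+w+\frac{w^2}2\ge1+\frac z2-\frac{z^2}{30},$$
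and again $c>c_*$.

We conclude that $z=0$. Equation (12) then reads $c\,e^{-a}(1+a/2)=1-\eta/a<1$, so $a>y>0$. Thus $\eta/a\to0$ as $\eta\to0$, which forces $a\to y$ and $\ell(\eta)\to y/c$. ∎

*Proof of Theorem 1(a).* By Lemma 7, Theorem 2 applies with $p=y/c$. Then $K\sim\mathrm{Po}(y)$, and the limit is (2). ∎

## 6 Validity of the Bethe–Peierls approximation

The theory of [3] assumes that the neighbors of a vertex become independent when the vertex is removed. In an ER graph these neighbors are random vertices of the remaining graph. At zero temperature, independence translates into additivity of their responses to external fields.

Choose independent uniform vertices $i_1,\dots,i_k$ of $G(N,c/N)^\eta$. Call them *additive* if, for every $J\subseteq\{1,\dots,k\}$, attaching a unit field to $i_t$ for each $t\in J$ raises $\mathcal E$ by exactly $\sum_{t\in J}H_{i_t}$. We say that *the Bethe–Peierls property holds at $(c,\eta)$* if, for every fixed $k$, the chosen vertices are w.h.p. additive.

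**Theorem 8.** *If $1<c\le c_*$, the Bethe–Peierls property holds at $(c,\eta)$ for every $\eta>0$. If $c>c_*$, it fails whenever $0\le\eta<2(\theta(c)-\theta_0(c))$, and this interval has positive length.*

*Proof.* Let $c\le c_*$. Define $L^r_i$ and $U^r_i$ as in (10), but summing over all neighbors of $i$. On the Poisson tree they have means $\ell_r$ and $u_r$. Suppose that the vertices at distance less than $r$ from $i$ induce a tree, and that $L_i^r=U_i^r=m$.

The induction in Lemma 5 shows that a unit field at $i$ raises the inner minimum by $m$, for every choice of the states outside this ball. It therefore raises $\mathcal E$ by $m$, whatever other fields have been added outside the ball. The balls around $i_1,\dots,i_k$ are w.h.p. disjoint trees. So additivity fails with probability at most $k(u_r-\ell_r)+o(1)$. Now let $r\to\infty$ and use Lemma 7.

Next let $c>c_*$, and suppose that the property holds at $(c,\eta)$. Put $e_N=\mathbb E\,\mathcal E(G(N,c/N)^\eta)$ and $G'=G(N,c/(N+1))^\eta$. The edge counts of $G'$ and $G(N,c/N)$ are binomial, with means differing by $O(1)$ and variances of order $N$. Given the edge count, both graphs are uniform. The two instances are thus within $o(1)$ in total variation, and additivity holds w.h.p. in $G'$. Let $\rho$ be the fraction of vertices of $G'$ with $H_i=1$.

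Up to $o(1)$ in total variation, we can generate two instances from $G'$:

- $G(N+1,c/(N+1))^\eta$, by adding a vertex with $\mathrm{Po}(\eta)$ seeds and $\mathrm{Po}(c)$ independent uniform neighbors;
- $G(N,c/N)^\eta$, by adding $\mathrm{Po}(c/2)$ edges with independent uniform endpoints.

The energy increments are bounded by the number of added edges and fields, which is uniformly integrable. Events of probability $o(1)$ therefore contribute $o(1)$ to the mean increments.

In the first construction, each edge that the new vertex does not cover acts as a unit field on the corresponding neighbor. Under additivity, minimizing over the state of the new vertex gives the increment $f(\sum_tH_{i_t})$, plus at most the number of new seeds. The mean increment is at most $\mathbb Ef(\mathrm{Po}(c\rho))+\eta+o(1)$.

In the second construction, adding an edge is equivalent to attaching a unit field to one of its two endpoints and minimizing over the choice. Under additivity each new edge $(i,j)$ contributes $\min(H_i,H_j)$. The mean increment is $\frac c2\mathbb E\rho^2+o(1)$.

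Subtracting and using (8), we find
$$e_{N+1}-e_N\le\mathbb E\,\mathcal B(c\rho\,\delta_1)+\eta+o(1)\le2\theta_0(c)+\eta+o(1).$$
On the other hand, $\liminf e_N/N\ge2\theta(c)$ by (9) and Proposition 4. Hence $\eta\ge2(\theta(c)-\theta_0(c))$. The right side is positive by Theorem 1(b). ∎

## 7 Conclusion and discussions

We have determined the minimum FVS density of ER graphs for $1<c\le2e/3$, and shown that this phase ends exactly at $2e/3$. By [2], the same formula gives the optimal dismantling threshold. The density grows as $(c-1)^3/3$ just above percolation, and reaches $1-21/(8e)\approx0.0343$ at the transition. The transition lies well below $c\approx4$, the mean degree from which non-convergence of belief propagation was reported in [3].

The table compares $\theta_0$ with the numerical results of Braunstein, Dall'Asta, Semerjian and Zdeborová [6, Table I].

| $c$ | $\theta_0(c)$ | status of $\theta_0$ | cavity estimate [6] | Min-Sum algorithm [6] |
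|---|---|---|---|---|
| 1.5 | 0.0133 | exact | 0.0125 | 0.0135 |
| 2.5 | 0.0918 | strict lower bound | 0.0912 | 0.0936 |
| 3.5 | 0.1735 | strict lower bound | 0.1753 | 0.1782 |
| 5 | 0.2729 | strict lower bound | 0.2789 | 0.2823 |

The cavity estimates were obtained by numerical extrapolation, and those at $c=1.5$ and $c=2.5$ are slightly too low. The reported Min-Sum values are within $4\%$ of our rigorous lower bound in all four cases.

Several questions remain open. We have not determined $\theta(c)$ for $c>2e/3$. We have proved only a lower bound of order $(c-c_*)^3$ on the deviation from $\theta_0$, so the exact order of the transition is unknown. Theorem 8 concerns ground-state energies and says nothing about positive temperature. It also does not decide whether $\sup_\lambda\mathcal B(\lambda)$, taken over fields of all real strengths, is strictly below $2\theta(c)$ for $c>2e/3$. Finally, the condition in Theorem 2 is sufficient, and we do not know for which degree distributions it is necessary.

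## References

1. R. M. Karp, Reducibility among combinatorial problems, in *Complexity of Computer Computations* (Plenum, 1972), p. 85.
2. S. Janson, A. Thomason, Dismantling sparse random graphs, Combin. Probab. Comput. **17**, 259 (2008); arXiv:0709.1787.
3. H.-J. Zhou, Spin glass approach to the feedback vertex set problem, Eur. Phys. J. B **86**, 455 (2013); arXiv:1307.6948.
4. S.-M. Qin, Y. Zeng, H.-J. Zhou, Spin glass phase transitions in the random feedback vertex set problem, arXiv:1603.09032.
5. A. Guggiola, G. Semerjian, Minimal contagious sets in random regular graphs, J. Stat. Phys. **158**, 300 (2015).
6. A. Braunstein, L. Dall'Asta, G. Semerjian, L. Zdeborová, Network dismantling, Proc. Natl. Acad. Sci. USA **113**, 12368 (2016); arXiv:1603.08883.
7. S. Bau, N. C. Wormald, S. Zhou, Decycling numbers of random regular graphs, Random Struct. Alg. **21**, 397 (2002).
8. L. Lichev, D. Mitsche, On the decycling number of 4-regular random graphs, arXiv:2003.00538.
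9. C. Schmidt, H. D. Pfister, L. Zdeborová, On minimal sets to destroy the $k$-core in random networks, arXiv:1806.03134.
10. N. Balashov, R. Cohen, A. Haber, M. Krivelevich, S. Haber, Optimal shattering of complex networks, Appl. Netw. Sci. **4**, 99 (2019).
11. R. M. Karp, M. Sipser, Maximum matchings in sparse random graphs, in *Proc. 22nd FOCS* (1981), p. 364.
12. M. Weigt, A. K. Hartmann, Minimal vertex covers on finite-connectivity random graphs: a hard-sphere lattice-gas picture, Phys. Rev. E **63**, 056127 (2001).
13. E. Speckenmeyer, On feedback vertex sets and nonseparating independent sets in cubic graphs, J. Graph Theory **12**, 405 (1988).
14. S. Ueno, Y. Kajitani, S. Gotoh, On the nonseparating independent set problem and feedback set problem for graphs with no vertex degree exceeding three, Discrete Math. **72**, 355 (1988).
15. D. Gamarnik, T. Nowicki, G. Swirszcz, Maximum weight independent sets and matchings in sparse random graphs, Random Struct. Alg. **28**, 76 (2006).
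16. S. Franz, M. Leone, Replica bounds for optimization problems and diluted spin systems, J. Stat. Phys. **111**, 535 (2003).
17. D. Panchenko, M. Talagrand, Bounds for diluted mean-fields spin glass models, Probab. Theory Relat. Fields **130**, 319 (2004).
18. M. Bayati, D. Gamarnik, P. Tetali, Combinatorial approach to the interpolation method and scaling limits in sparse random graphs, Ann. Probab. **41**, 4080 (2013).
19. M. Aizenman, R. Sims, S. L. Starr, Extended variational principle for the Sherrington–Kirkpatrick spin-glass model, Phys. Rev. B **68**, 214403 (2003).
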